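\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\nupop}{\nu_{\mathrm{pop}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
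\newcommand{\sg}{\mathsf{g}}
\newcommand{\tsg}{\tilde{\mathsf{g}}}

\title{Stability of Mean-field Langevin Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much one data point can influence a one-hidden layer neural network while it is being trained by mean-field Langevin dynamics. For convex losses, bounded Lipschitz neurons, inverse temperature $\beta$ and a large sample size $n$, the worst case over all training times is $e^{\Theta(\beta^2)}/n$, against $\mathcal O(\beta/n)$ at the limit of training. The upper bound is dimension-free and controls uniform stability, the generalization error and R\'enyi differential privacy. For stability and generalization it extends to every finite width, at the cost of a factor polynomial in time. The lower bound shows that, already for $\beta$ of order $\sqrt{\log n}$, the generalization error can rise during training to $n^{-1/2}$, up to logarithms.
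\end{abstract}

\section{Introduction}

A learning algorithm is stable if replacing one training example changes its output only slightly. Stability implies generalization \cite{BE}, and in a stronger form it is differential privacy. For wide one-hidden layer neural networks (NNs), the standard model of noisy gradient training is mean-field Langevin dynamics \cite{MMN,HRSS}. The distribution of the neurons follows the gradient flow of a risk regularized by a Kullback--Leibler (KL) divergence. This objective is convex in the distribution, the flow converges to its minimizer \cite{NWS,Chizat}, and the minimizer has generalization error $\mathcal O(1/n)$ \cite{ACS}.

Convergence is guaranteed only after a time exponential in the inverse temperature $\beta$, so the network that training returns may be far from the minimizer. Does the rate $1/n$ hold throughout training, independently of the width, and with what dependence on $\beta$? General stability bounds for Langevin algorithms do not answer this, because a network of width $N$ is a Langevin system at inverse temperature $N\beta$. Mean-field estimates based on Gr\"onwall's inequality are free of $N$ but exponential in time. Run up to the relaxation time, they give a constant that is doubly exponential in $\beta$. To our knowledge, no better bound was available, and no example ruled out a constant linear in $\beta$.

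We show that the true constant is $e^{\Theta(\beta^2)}$. With $G$ the Lipschitz constant of a neuron and $c,C$ absolute constants, we prove three results.
\begin{itemize}
\item At infinite width, uniform stability, the generalization error and the privacy loss of a neuron are at most $G^Ce^{C\beta^2}/n$, at all times and in every dimension (Theorem~\ref{thm:infinite}).
\item At every finite width, the bounds on stability and generalization hold with an extra factor $(1+t)^C$. We deduce this from a dimension-free bound on the distance between the network and its mean-field limit that is polynomial in the training time $t$ (Theorem~\ref{thm:finite}).
\item There is a model with two-dimensional neurons and $G\le\beta^C$ for which all three quantities reach $e^{c\beta^2}/n$ by time $1$, when $n$ is large (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation:} The parameter space is $\R^d$, and $\gamma$ is its standard Gaussian measure. Measures are identified with their Lebesgue densities. We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $\TV(m,m')=\sup_A|m(A)-m'(A)|$, and
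\[
\mathrm D_\alpha(m\|m')=\frac1{\alpha-1}\log\int(m/m')^\alpha\,\dd m'
\]
for the R\'enyi divergence of order $\alpha>1$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

We use the Gaussian logarithmic Sobolev inequality with the Holley--Stroock perturbation principle \cite[Chapter 5]{BGL}. If $\mu$ is a probability measure and $\log(\mu/\gamma)$ has oscillation at most $a$, then
\begin{equation}\label{eq:HS}
\KL(m\|\mu)\le\frac{e^a}{2}\int\Big|\nabla\log\frac m\mu\Big|^2\dd m,
\qquad
\mathrm{Var}_\mu(F)\le e^a\int|\nabla F|^2\dd\mu .
\end{equation}

\subsection{Problem formulation}

Let $\cZ$ be the data space. A model consists of a measurable neuron map $\phi:\R^d\times\cZ\to\R^q$ and a measurable loss $\ell:\R^q\times\cZ\to\R$, with $\ell(0,\cdot)$ bounded. For measures $m$ on parameters and $\nu$ on data, the output and the risk are
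\[
f_m(z)=\int\phi(\theta,z)\,m(\dd\theta),\qquad
\Risk(m,\nu)=\int\ell(f_m(z),z)\,\nu(\dd z).
\]
Derivatives of $\phi$ and $\ell$ are taken in the first argument. The next assumption is in force everywhere below.

\begin{assumption}\label{ass:main}
We have $\beta\ge1$ and $G\ge1$, and for each $z\in\cZ$:
\begin{enumerate}[(i)]
\item $\phi(\cdot,z)$ is Lipschitz, with $|\phi|\le1$ everywhere and $|\nabla\phi|\le G$ almost everywhere;
\item $\ell(\cdot,z)$ is smooth and, on the closed unit ball and for all $a,b\in\R^q$,
\[
|\nabla\ell|\le1,\qquad 0\preceq\nabla^2\ell\preceq\mathrm{id},\qquad
|\nabla^3\ell[a,b,b]|\le2|a|\,\nabla^2\ell[b,b].
\]
\end{enumerate}
We write $\Lambda=\beta^2+\log G$, so that $e^{C\Lambda}=G^Ce^{C\beta^2}$.
\end{assumption}

The condition on $\nabla^3\ell$ is a form of the generalized self-concordance of \cite{Bach}. Examples are given in Section~\ref{sec:app}.

\paragraph{Learning algorithm:} Up to an additive constant, the functional derivative of $\beta\Risk$ in $m$ is
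\[
V[m,\nu](\theta)=\beta\int\nabla\ell(f_m(z),z)\cdot\phi(\theta,z)\,\nu(\dd z).
\]
It is linear in $\nu$, and for probability measures $|V|\le\beta$ and $|\nabla V|\le\beta G$. Given a finitely supported probability measure $\nu$, a network of width $N$ is trained by
\begin{equation}\label{eq:particles}
\dd\theta^i_t=-\big(\theta^i_t+\nabla V[m^N_t,\nu](\theta^i_t)\big)\dd t+\sqrt2\,\dd B^i_t,
\qquad m^N_t=\frac1N\sum_{i=1}^N\delta_{\theta^i_t},
\end{equation}
with independent Brownian motions and independent $\theta^i_0\sim\gamma$. At infinite width,
\begin{equation}\label{eq:MF}
\dd\theta_t=-\big(\theta_t+\nabla V[m_t,\nu](\theta_t)\big)\dd t+\sqrt2\,\dd B_t,
\qquad m_t=m_t^\infty=\mathrm{Law}(\theta_t),\quad m_0=\gamma .
\end{equation}
We abbreviate $f^N_t=f_{m^N_t}$, $f_t=f_{m_t}$ and $V_t=V[m_t,\nu]$. The generator of \eqref{eq:MF} is $\cL_t=\Delta-(\theta+\nabla V_t)\cdot\nabla$, and
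\begin{equation}\label{eq:FP}
\partial_tm_t=\cL_t^*m_t=\nabla\cdot(m_t\nabla\psi_t),\qquad\psi_t=\log(m_t/\gamma)+V_t .
\end{equation}
This is the gradient flow of $\cF(m)=\beta\Risk(m,\nu)+\KL(m\|\gamma)$.

\paragraph{Stability and generalization error:} Two empirical measures $\nu,\nu'$ of size $n$ are \emph{neighbours} if their samples differ in one entry. A prime marks objects trained on $\nu'$. For $1\le N\le\infty$, the uniform stability at time $t$ is
\[
\stab^N_t=\sup_{\nu,\nu'\text{ neighbours}}\ \sup_{z\in\cZ}\big|\E\,\ell(f^N_t(z),z)-\E\,\ell(f'^N_t(z),z)\big| .
\]
If the network is trained on the empirical measure $\nu_n$ of $n$ independent draws from $\nupop$, its generalization error is
\[
\gen^N_t=\E\big[\Risk(m^N_t,\nupop)-\Risk(m^N_t,\nu_n)\big].
\]
Exchanging a training point with an independent copy gives $|\gen^N_t|\le\stab^N_t$ \cite[Lemma 7]{BE}.

We call a model \emph{regular} if each $\phi(\cdot,z)$ is smooth and compactly supported. Let $\mathbb D$ be the intersection of the Sobolev spaces $W^{k,p}(\gamma)$ over all finite $k,p$. It is an algebra on which Gaussian integration by parts is valid. The next lemma, proved in Appendix~\ref{app:prelim}, reduces our upper bounds to regular models and justifies the calculus for them.

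\begin{lemma}\label{lem:regular}
Fix finitely many data points, and consider data measures supported on them.
\begin{enumerate}[(i)]
\item Equations \eqref{eq:particles} and \eqref{eq:MF} have weak solutions, unique in law.
\item There are regular $\phi^{(k)}$, converging pointwise to $\phi$ and satisfying Assumption~\ref{ass:main} with $2G$ in place of $G$, for which the time-$t$ laws of these solutions converge in total variation.
\item If the model is regular and $\nu_\lambda$ is affine in $\lambda$, then $(t,\lambda)\mapsto\log(m^\lambda_t/\gamma)$ is smooth with values in $\mathbb D$, and is uniformly bounded on bounded time intervals.
\end{enumerate}
\end{lemma}

\subsection{Related works}

\paragraph{Generalization in the mean-field regime:} Aminian, Cohen and Szpruch \cite{ACS} prove $\mathcal O(1/n)$ bounds for the KL-regularized minimizer, allowing unbounded losses. They differentiate the minimizer with respect to the data measure and use the positivity of an operator of the form $\mathrm{id}+\beta\cC$. We use both devices in Section~\ref{sec:response}. The statistical analysis of \cite{SWLS} also concerns the long-time limit. For noisy training in a kernel-like regime, \cite{CCGZ} obtains the rate $n^{-1/2}$.

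\paragraph{Stability of Langevin algorithms:} For non-convex losses, \cite{MWZZ} proves a $1/n$ bound that grows with time, and \cite{LLQ} proves a time-uniform $1/n$ bound that is exponential in the inverse temperature. The bound of \cite{Harel} is time-uniform, needs no mixing, and has rate $n^{-1/2}$. Applied to \eqref{eq:particles}, these scale as $\sqrt{Nt}/n$, $e^{\mathcal O(N\beta)}/n$ and $\sqrt{N\beta/n}$, so they diverge with the width. Appendix~\ref{app:related} covers privacy, finite-width approximation and the origin of other tools used here.

\section{Linear response}\label{sec:response}

This section bounds the growth of an infinitesimal perturbation of \eqref{eq:FP} in a regular model. We first control the growth by the speed of the trajectory. The velocity of the trajectory is itself a perturbation, so the same estimate then controls the speed. The proofs are in Appendix~\ref{app:response}.

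\subsection{Energy via functional derivatives}

Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be the inner product and norm of $L^2(m_t)$, and put $H_t(z)=\nabla^2\ell(f_t(z),z)$. The second functional derivative of the risk acts by
\[
(\cC_tv)(\theta)=\int\phi(\theta,z)^\top H_t(z)\,f_{vm_t}(z)\,\nu(\dd z).
\]
Since $H_t\succeq0$, both of the following quadratic forms are nonnegative:
\[
Q^\circ_t(v)=\beta\langle v,\cC_tv\rangle_t,\qquad
Q_t(v)=\langle v,(\mathrm{id}+\beta\cC_t)v\rangle_t=\|v\|_t^2+Q^\circ_t(v).
\]

\begin{definition}
Let $v_t,e_t\in\mathbb D$ depend smoothly on $t$. We call $v$ a \emph{response with forcing $e$} if $\int v_t\,\dd m_t=0$ and
\begin{equation}\label{eq:response}
\partial_t(v_tm_t)=\cL_t^*(v_tm_t)+\nabla\cdot\big(m_t\nabla(\beta\cC_tv_t+e_t)\big).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:examples}
If $\nu_\lambda=\nu_0+\lambda\dot\nu$, then $\partial_\lambda\log m^\lambda_t$ is a response along $m^\lambda$ with forcing $V[m^\lambda_t,\dot\nu]$, and it vanishes at $t=0$. The function $\partial_t\log m_t$ is a response with zero forcing.
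\end{lemma}

We measure the speed of the trajectory by
\[
I_t=\|\nabla\psi_t\|_t^2,\qquad J_t=Q_t(\partial_t\log m_t),\qquad
b_t=\min\big\{\sqrt{\beta J_t},\ \beta G\sqrt{I_t}\big\}.
\]

\begin{lemma}\label{lem:energy}
Let $v$ be a response with forcing $e$. Write $w=(\mathrm{id}+\beta\cC_t)v_t$, $Q=Q_t(v_t)$ and $Q^\circ=Q^\circ_t(v_t)$. Then
\begin{equation}\label{eq:energy}
\frac{\dd Q}{\dd t}\le-\|\nabla w\|_t^2+8\beta I_t\,Q^\circ+6b_t\sqrt{Q^\circ Q}+2\|\nabla e_t\|_t^2 .
\end{equation}
\end{lemma}

\subsection{Length of the trajectory}

\begin{proposition}\label{prop:length}
Along every trajectory of \eqref{eq:MF}:
\begin{enumerate}[(i)]
\item $\int_0^\infty I_t\,\dd t\le2\beta$;
\item $\int_{t_0}^{t_1}\sqrt{\beta J_t}\,\dd t\le24\beta^2+\log(t_1/t_0)$ for all $0<t_0<t_1$;
\item $\int_0^\infty b_t\,\dd t\le C\Lambda$;
\item $|\log(m_t/\gamma)|\le C\Lambda$ for all $t\ge0$.
\end{enumerate}
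\end{proposition}

Part (ii) is the main estimate. The horizon enters it only through a logarithm, so a relaxation time $e^{\mathcal O(\beta)}$ contributes only $\mathcal O(\beta)$. By part (iv), every $m_t$ satisfies \eqref{eq:HS} with a common constant $c_*\le e^{C\Lambda}$ in place of $e^a$.

\begin{theorem}\label{thm:response}
Every response with forcing $e$ and $v_0=0$ satisfies
\[
Q_t(v_t)\le e^{C\Lambda}\int_0^te^{-(t-s)/c_*}\|\nabla e_s\|_s^2\,\dd s\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\section{Stability, generalization and privacy}\label{sec:main}

We now pass from infinitesimal perturbations to the replacement of a data point. The models need not be regular. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Infinite width]\label{thm:infinite}
Under Assumption~\ref{ass:main}, for all neighbours $\nu,\nu'$, all $t\ge0$ and all $\alpha>1$,
\[
\mathrm D_\alpha(m_t\|m_t')\le\alpha\,\frac{G^Ce^{C\beta^2}}{n^2},
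\qquad
|\gen^\infty_t|\le\stab^\infty_t\le\frac{G^Ce^{C\beta^2}}{n}.
\]
\end{theorem}

In the terminology of \cite{BS}, releasing $k$ independent neurons drawn from $m_t$ is zero-concentrated differentially private with parameter $kG^Ce^{C\beta^2}/n^2$.

\begin{theorem}[Every width]\label{thm:finite}
Under Assumption~\ref{ass:main}, for all $N\ge1$, all $t\ge0$, all finitely supported $\nu$ and all $z\in\cZ$,
\[
\E|f^N_t(z)-f_t(z)|^2\le\frac{(1+t)^CG^Ce^{C\beta^2}}{N},
\qquad
|\gen^N_t|\le\stab^N_t\le\frac{(1+t)^CG^Ce^{C\beta^2}}{n}.
\]
\end{theorem}

The second bound has no additive term depending on $N$. The factor $(1+t)^C$ is absorbed by $e^{C\beta^2}$ for all $t\le e^{\beta^2}$, which for large $\beta$ is far beyond the relaxation time $e^{2\beta}$ of \eqref{eq:MF}.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\beta_0$ such that, for each $\beta\ge\beta_0$, some model satisfying Assumption~\ref{ass:main} with $d=2$, $q=3$, $\cZ=\{-1,1\}$ and $G\le\beta^C$ has the following property. For $\nupop$ uniform and all $n\ge\beta^C$,
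\[
\sup_{t\le1}\stab^\infty_t\ge\min\Big\{\frac{e^{c\beta^2}}n,\ \beta^{-C}\Big\},
\qquad
\sup_{t\le1}\gen^\infty_t\ge\min\Big\{\frac{e^{c\beta^2}}n,\ \frac{\beta^{-C}}{\sqrt n}\Big\}.
\]
\end{theorem}

In the example, each neuron drifts across a row of about $\beta$ thin barriers. The barriers hold almost no mass, so a feature can be altered on them with almost no effect on the output. The alteration does change the crossing rates. We choose it so that a convex penalty on the output amplifies that output. Each crossing contributes a gain $e^{c\beta}$.

\textbf{Worst-case order:} Let $\beta\ge\beta_0$ and $n\ge e^{C\beta^2}$. Take the supremum over all times, all data and all models with $G\le e^{\beta^2}$. By Theorems~\ref{thm:infinite} and~\ref{thm:lower}, each of $\stab^\infty_t$, $\gen^\infty_t$ and $\mathrm D_2(m_t\|m_t')^{1/2}$ then equals $e^{\Theta(\beta^2)}/n$. For the last quantity we use $|f_m-f_{m'}|\le2\TV(m,m')$ and Pinsker's inequality. By the first bound of Theorem~\ref{thm:finite}, the lower bounds on stability and generalization persist, up to a factor $2$, at all sufficiently large widths.

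\textbf{Comparison with the minimizer:} The minimizer $m_*$ of $\cF$ satisfies $\cF(m)-\cF(m_*)\ge\KL(m\|m_*)$ \cite{NWS,Chizat}. Adding this inequality for two neighbours gives
\[
4\TV(m_*,m_*')^2\le\KL(m_*'\|m_*)+\KL(m_*\|m_*')\le\frac{4\beta}n\TV(m_*,m_*').
\]
So the minimizer has uniform stability at most $2\beta/n$. Now take $\beta$ to be a large constant times $\sqrt{\log n}$ in Theorem~\ref{thm:lower}. The limit of training has generalization error $\mathcal O(\sqrt{\log n}/n)$, while at an earlier time the error is at least $n^{-1/2}(\log n)^{-C}$. Conversely, the rate $n^{-1+o(1)}$ holds at all times if $\beta=o(\sqrt{\log n})$ and $G=n^{o(1)}$.

\section{Application: One-hidden layer NN with weight decay}\label{sec:app}

Let $z=(x,y)$, $\theta=(a,w)$ and $\phi(\theta,z)=\tanh(a)\,\varphi(w\cdot x)$. With weight decay $\rho\in(0,1]$, the neurons start independently from $\mathcal N(0,(\rho\beta)^{-1}\mathrm{id})$ and follow
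\begin{equation}\label{eq:wd}
\dd\theta^i_t=-\big(\rho\,\theta^i_t+\beta^{-1}\nabla V[m_t^N,\nu_n](\theta^i_t)\big)\dd t+\sqrt{2/\beta}\,\dd B^i_t .
\end{equation}

\begin{assumption}\label{ass:NN}
The activation $\varphi$ is $1$-Lipschitz with $|\varphi|\le1$, and the data satisfy $|x|\le B$ and $|y|\le1$. The loss is one of $\frac14(u-y)^2$, $\log(1+e^{-yu})$ and $\log\cosh(u-y)$.
\end{assumption}

\begin{proposition}\label{prop:NN}
Under Assumption~\ref{ass:NN}, with $\beta\ge1$, the uniform stability and the generalization error of \eqref{eq:wd} at infinite width are at most
\[
\Big(\frac{1+B^2}{\rho}\Big)^C\,\frac{e^{C\beta^2}}{n}
\]
at all times. At every finite width the same holds with an extra factor $(1+\rho t)^C$.
\end{proposition}

\begin{remark}
The proposition, proved in Appendix~\ref{app:NN}, covers the tanh, sigmoid and clipped ReLU activations. The bound is polynomial in $1/\rho$, and the weight decay need not be strong enough to make the dynamics contractive.
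\end{remark}

\section{Conclusions and future works}

Mean-field Langevin training is stable at rate $1/n$ at all times, and the worst-case constant is $e^{\Theta(\beta^2)}$. Convexity in the parameter measure is enough to control the whole trajectory, but the guarantees of the minimizer do not carry over to it with polynomial constants.

Several questions remain. Our finite-width bound is polynomial in time, and we do not know whether it can be made uniform. The lower bound uses a neuron map built for the purpose, so particular activations may behave better. We have not treated time discretization, unbounded neurons, or the best constant in the exponent.

\appendix

\section{Other related works}\label{app:related}

\paragraph{Privacy of the last iterate:} Time-uniform guarantees are known for strongly convex losses \cite{CYS}, for convex losses on bounded domains \cite{AT}, for a class of non-convex losses \cite{BJRD}, and for spherical Hellinger--Kantorovich flows \cite{MM}. In these works the potential does not depend on the law of the process, so neighbouring datasets give close potentials from the outset. For \eqref{eq:MF}, that closeness is the main thing to prove. Once it is known, we conclude by the R\'enyi calculation of \cite{VW,CYS}.

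\paragraph{Finite-width approximation:} The dimension-free bounds of \cite{MMM} are exponential in the horizon. Uniform-in-time propagation of chaos under convexity is proved in \cite{CRW}, by combining convergence to equilibrium with a finite-horizon estimate. The uniform-in-time bounds of \cite{GB} assume that the mean-field loss decays fast enough. Theorem~\ref{thm:finite} has no such hypothesis. Our use of Girsanov's theorem for well-posedness and for comparison with independent particles is in the manner of \cite{Lacker}.

\paragraph{Energy methods:} The form $Q_t$ is the second variation of $\cF$, and can be viewed as an infinitesimal version of the modulated free energy of \cite{BJW}. When $\cC_t=0$, the quantity $J_t$ is the temporal Fisher information. Its monotonicity, and its control by entropy production, are known for linear Markov dynamics \cite{ID,NH}. The exponential decay of $\cF$ used in Proposition~\ref{prop:length}(iii) is due to \cite{NWS,Chizat}.

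\section{Preliminaries}\label{app:prelim}

We use Girsanov's theorem in the following form. Suppose two diffusions have noise $\sqrt2\,\dd B$, the same initial law, and drifts that differ by a bounded adapted process $u$. Their path laws on $[0,t]$ then have KL divergence $\frac14\E\int_0^t|u|^2$, with the expectation taken under the first law. If $\int_0^\tau|u|^2\le a$ for a bounded stopping time $\tau$, the likelihood ratio at time $\tau$ has second moment at most $e^{a/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) The drift of \eqref{eq:particles} is a bounded perturbation of the Ornstein--Uhlenbeck drift, so Girsanov's theorem applies. For \eqref{eq:MF}, note that $|\nabla V[m,\nu]-\nabla V[m',\nu]|\le2\beta G\,\TV(m,m')$. By Girsanov and Pinsker, the diffusions driven by two prescribed flows $(m_s)$ and $(m_s')$ have squared total variation distance at most $\beta^2G^2\int_0^t\TV(m_s,m_s')^2\dd s$ at time $t$. Picard iteration gives a unique fixed point.

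(ii) Mollify $\phi$ and multiply it by a slowly varying cutoff. Then $\phi^{(k)}\to\phi$ pointwise and $\nabla\phi^{(k)}\to\nabla\phi$ almost everywhere, both boundedly. The time marginals have densities, so for finite $N$ the claim follows from Girsanov and dominated convergence. For $N=\infty$ the same argument gives, on any bounded time interval,
\[
\TV(m_t,m^{(k)}_t)^2\le o(1)+C\beta^2G^2\int_0^t\TV(m_s,m_s^{(k)})^2\dd s ,
\]
and Gr\"onwall's inequality concludes.

(iii) Let $\cL^\gamma=\Delta-\theta\cdot\nabla$ and $P_t=e^{t\cL^\gamma}$. The equation for $r=m/\gamma$ is
\[
\partial_tr=\cL^\gamma r+\nabla V\cdot\nabla r+(\cL^\gamma V)r,\qquad r_0=1 .
\]
Here $V$ is a finite linear combination of fixed functions in $C_c^\infty$. Its coefficients are smooth functions of $\lambda$ and of finitely many linear functionals of $r$. The last two terms therefore define a smooth map of $(\lambda,r)\in\R\times W^{k+1,p}(\gamma)$ into $W^{k,p}(\gamma)$, for $1<p<\infty$. Also, $P_t$ maps $W^{k,p}(\gamma)$ to $W^{k+1,p}(\gamma)$ with norm $\mathcal O(t^{-1/2})$ as $t\to0$. The contraction principle, applied to the mild equation, gives a local solution that is smooth in $\lambda$.

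The Feynman--Kac formula gives $|\log r_t|\le\int_0^t\|\cL^\gamma V_s\|_\infty\dd s$. Mass is conserved, so $r_t\gamma$ is a probability measure and the coefficients of $V$ remain bounded. The equation is thus linear with bounded coefficients along the solution, which is therefore global in every $W^{k,p}(\gamma)$. Smoothness in $t$ follows from the equation. Since $r$ is bounded above and below, these properties pass to $\log r$.
\end{proof}

The proof of (iii) applies equally to a potential $V_t+\lambda h_t$, where $V_t$ and $h_t$ are prescribed combinations of the same functions with coefficients smooth in time.

\section{Proofs from Section~\ref{sec:response}}\label{app:response}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
For $v=\partial_\lambda\log m^\lambda_t$, the chain rule gives $\partial_\lambda V_t=\beta\cC_tv+V[m^\lambda_t,\dot\nu]$. For $v=\partial_t\log m_t$, it gives $\partial_tV_t=\beta\cC_tv$. Differentiating $\partial_tm=\cL_t^*m$ yields \eqref{eq:response} in both cases. Conservation of mass gives $\int v\,\dd m_t=0$, and $m_0^\lambda=\gamma$ does not depend on $\lambda$.
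\end{proof}

Since $H_t^2\preceq H_t$, Cauchy--Schwarz gives $\beta\int|H_tf_{vm_t}|\,\dd\nu\le\sqrt{\beta Q^\circ_t(v)}$. Hence
\begin{equation}\label{eq:feedback}
\|\beta\cC_tv\|_\infty\le\sqrt{\beta Q_t^\circ(v)},\qquad
\|\nabla\beta\cC_tv\|_\infty\le G\sqrt{\beta Q_t^\circ(v)} .
\end{equation}
From $\partial_tf_t=\int\phi\,\partial_tm_t=-\int\nabla\phi\,\nabla\psi_t\,\dd m_t$, together with \eqref{eq:feedback}, we also get
\begin{equation}\label{eq:speed}
|\partial_tf_t(z)|\le\min\{\sqrt{J_t},G\sqrt{I_t}\}\le b_t,\qquad\|\partial_tV_t\|_\infty\le b_t .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We drop the subscript $t$. Equation \eqref{eq:response} can be written as
\[
\partial_t(vm)=\nabla\cdot\big(m(v\nabla\psi+\nabla w+\nabla e)\big).
\]
Differentiating $Q=\int(vm)^2/m+\beta\int H[f_{vm},f_{vm}]\dd\nu$ gives
\begin{equation}\label{eq:identity}
\frac12\frac{\dd Q}{\dd t}
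=\int w\,\partial_t(vm)-\frac12\int v^2\partial_tm+Y
=-\|\nabla w\|^2-\langle\nabla w,\nabla e\rangle+X+Y,
\end{equation}
where
\[
X=-\int v\,\nabla\psi\cdot\nabla w\,\dd m-\frac12\int v^2\partial_tm,
\qquad
Y=\frac\beta2\int\nabla^3\ell[\partial_tf,f_{vm},f_{vm}]\,\dd\nu .
\]
By Assumption~\ref{ass:main}(ii) and \eqref{eq:speed}, $Y\le bQ^\circ\le b\sqrt{Q^\circ Q}$. We bound $X$ in two ways.

First, \eqref{eq:FP} gives $-\frac12\int v^2\partial_tm=\int v\nabla v\cdot\nabla\psi\,\dd m$. Therefore, by \eqref{eq:feedback},
\begin{equation}\label{eq:X1}
X=-\int v\,\nabla\psi\cdot\nabla(\beta\cC v)\,\dd m\le G\sqrt{\beta I}\,\sqrt{Q^\circ Q}.
\end{equation}

Second, put $M=\sqrt{\beta Q^\circ}$ and $\sigma=\mathrm{sgn}(w)(|w|-M)_+$. By \eqref{eq:feedback} we have $|w-v|\le M$, so $|\sigma|\le|v|$ and $|\sigma-v|\le2M$. Since $\nabla(\sigma^2/2)=\sigma\nabla w$, equation \eqref{eq:FP} gives
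\[
\int\sigma\,\nabla\psi\cdot\nabla w\,\dd m+\frac12\int\sigma^2\partial_tm=0 .
\]
Adding this to $X$, and using $\frac12|\sigma^2-v^2|\le2M|v|$ and $\|\partial_t\log m\|^2\le J$, we obtain
\begin{align}
X&=\int(\sigma-v)\nabla\psi\cdot\nabla w\,\dd m+\frac12\int(\sigma^2-v^2)\,\partial_tm\notag\\
&\le2M\sqrt I\,\|\nabla w\|+2M\sqrt J\,\|v\|
\le\frac14\|\nabla w\|^2+4\beta IQ^\circ+2\sqrt{\beta J}\sqrt{Q^\circ Q}.\label{eq:X2}
\end{align}
Together, \eqref{eq:X1} and \eqref{eq:X2} give $X\le\frac14\|\nabla w\|^2+4\beta IQ^\circ+2b\sqrt{Q^\circ Q}$. Insert this in \eqref{eq:identity} and use $|\langle\nabla w,\nabla e\rangle|\le\frac14\|\nabla w\|^2+\|\nabla e\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
(i) By \eqref{eq:FP}, $\frac{\dd}{\dd t}\cF(m_t)=-I_t$. The risk $\Risk(\cdot,\nu)$ has oscillation at most $2$, so $\cF(\gamma)-\inf\cF\le2\beta$.

(ii) Apply Lemma~\ref{lem:energy} to $v=\partial_t\log m_t$, for which $Q=J$ and $e=0$. Here
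\[
J=\int w\,\partial_tm=-\langle\nabla w,\nabla\psi\rangle .
\]
Expanding $\|\nabla w+a\nabla\psi\|^2\ge0$ gives $\|\nabla w\|^2\ge2aJ-a^2I$. With $a=4\sqrt{\beta J}$, inequality \eqref{eq:energy} becomes
\[
\frac{\dd J}{\dd t}\le-2\sqrt\beta\,J^{3/2}+24\beta IJ .
\]
In particular, if $J$ vanishes at some time, it vanishes afterwards. Before that time, $y=\sqrt{\beta J}$ satisfies the Riccati inequality
\[
y'\le-y^2+12\beta I\,y .
\]
Let $E(t)=\exp(12\beta\int_0^tI)$, which lies in $[1,e^{24\beta^2}]$ by (i). Then $(E/y)'\ge E$, and hence
\[
y(t)\le\frac{E(t)}{\int_0^tE}=\frac{\dd}{\dd t}\log\int_0^tE .
\]
This also holds when $y(t)=0$. Integrate it from $t_0$ to $t_1$.

(iii) Let $\hat m_t\propto e^{-V_t}\gamma$. Convexity of the risk gives $\cF(m_t)-\cF(m)\le\KL(m_t\|\hat m_t)-\KL(m\|\hat m_t)$ for every $m$. By \eqref{eq:HS}, $\cF(m_t)-\inf\cF\le\frac\tau2I_t$ with $\tau=e^{2\beta}$. Therefore
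\[
\int_t^\infty I\le\cF(m_t)-\inf\cF\le2\beta e^{-2t/\tau}.
\]
Cauchy--Schwarz on consecutive intervals of length $\tau$ gives $\int_{k\tau}^\infty\sqrt I\le2\sqrt{2\beta\tau}\,e^{-k}$. So there is $t_1\in[1,C\Lambda\tau]$ with $\int_{t_1}^\infty\beta G\sqrt I\le1$. For $t_0=1/(2\beta^3G^2)$, part (i) gives $\int_0^{t_0}\beta G\sqrt I\le1$. On $[t_0,t_1]$ use (ii), noting that $\log(t_1/t_0)\le C\Lambda$.

(iv) The function $u=e^{\psi}$ is bounded on bounded time intervals. It solves $\partial_tu=\cL_tu+(\partial_tV_t)u$ with $u_0=e^{V_0}$. The Feynman--Kac formula and \eqref{eq:speed} give $|\psi_t|\le\beta+\int_0^tb$. Finally, $\log(m_t/\gamma)=\psi_t-V_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
Since $v_t$ is centred, $Q=\mathrm{Cov}_{m_t}(v_t,w)\le\sqrt{Q\,\mathrm{Var}_{m_t}(w)}$. The Poincar\'e inequality then gives $Q\le c_*\|\nabla w\|_t^2$. With $Q^\circ\le Q$, Lemma~\ref{lem:energy} yields
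\[
\frac{\dd Q}{\dd t}\le\big(-c_*^{-1}+8\beta I_t+6b_t\big)Q+2\|\nabla e_t\|_t^2 .
\]
By Proposition~\ref{prop:length}, $\int_0^\infty(8\beta I+6b)\le C\Lambda$. Apply Gr\"onwall's inequality.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

By Lemma~\ref{lem:regular}(ii) and the lower semicontinuity of $\mathrm D_\alpha$, it is enough to prove the upper bounds for regular models.

\subsection{Infinite width}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $\nu_\lambda=\nu+\lambda(\nu'-\nu)$ for $\lambda\in[0,1]$, and let $v=\partial_\lambda\log m^\lambda_t$. Its forcing satisfies $|\nabla e_t|\le2\beta G/n$. Theorem~\ref{thm:response} gives $Q_t(v_t)\le e^{C\Lambda}/n^2$ for all $t$ and $\lambda$. Since $\partial_\lambda V_t=\beta\cC_tv_t+e_t$, integrating \eqref{eq:feedback} in $\lambda$ gives
\[
\eta:=\sup_{t\ge0}\|\nabla V_t-\nabla V_t'\|_\infty\le e^{C\Lambda}/n .
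\]
Put $r=m_t/m_t'$ and $S(t,\alpha)=\mathrm D_\alpha(m_t\|m'_t)/\alpha$. Let $\mu$ be the probability measure proportional to $r^\alpha m'_t$. By \eqref{eq:FP} and integration by parts,
\[
\partial_tS=-\int\nabla\log r\cdot\big(\nabla\log r+\nabla V_t-\nabla V_t'\big)\dd\mu
\le-\frac12\int|\nabla\log r|^2\dd\mu+\frac{\eta^2}2 .
\]
Direct differentiation shows that $\KL(\mu\|m'_t)=\alpha^2\big(S+(\alpha-1)\partial_\alpha S\big)$. The logarithmic Sobolev inequality for $m_t'$ bounds this by $\frac12c_*\alpha^2\int|\nabla\log r|^2\dd\mu$. Hence
\[
\partial_tS+\frac{\alpha-1}{c_*}\,\partial_\alpha S\le-\frac S{c_*}+\frac{\eta^2}2 .
\]
Integrate along the curve $s\mapsto\big(s,\,1+(\alpha-1)e^{(s-t)/c_*}\big)$, starting from $S(0,\cdot)=0$. This gives $S(t,\alpha)\le c_*\eta^2/2$, which is the first claim. The second follows from Pinsker's inequality and $|f_t-f_t'|\le2\TV(m_t,m_t')$.
\end{proof}

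\subsection{Finite width}

We need one concentration estimate. Let $X_1,\dots,X_N$ be i.i.d.\ vectors of norm at most $D$ in a Hilbert space, and let $\Xi=|N^{-1}\sum_i(X_i-\E X_i)|$. Then $\E\Xi\le D/\sqrt N$, and the bounded differences inequality gives
\begin{equation}\label{eq:conc}
\E\exp(c_0N\Xi^2/D^2)\le2
\end{equation}
for an absolute constant $c_0>0$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $T\ge1$, and call a quantity \emph{moderate} if it is at most $(Te^\Lambda)^C$. Let $\mathbb H=L^2(\nu;\R^q)$, with norm $|\cdot|$, and put $\Phi(\theta)=\phi(\theta,\cdot)\in\mathbb H$. For an $\mathbb H$-valued path $x$, write $\|x\|_{[\tau]}^2=\int_0^\tau|x_t|^2\dd t$. We study the error $x^N_t=f_t^N-f_t\in\mathbb H$.

\emph{Step 1: a gradient bound.} Let $\Phi_{s,t}(\theta)=\E[\Phi(\theta_t)\mid\theta_s=\theta]$ for the diffusion \eqref{eq:MF}. The Ornstein--Uhlenbeck semigroup satisfies
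\[
|\nabla P_uF|\le\min\{\|\nabla F\|_\infty,\ \|F\|_\infty/\sqrt{2u}\},
\]
also for vector-valued $F$. With $s'=\min\{t,\,s+1/(8\beta^2G^2)\}$, Duhamel's formula reads
\[
\Phi_{s,t}=P_{s'-s}\Phi_{s',t}-\int_s^{s'}P_{u-s}\big(\nabla\Phi_{u,t}\nabla V_u\big)\dd u .
\]
The finite number $D=\sup_{s\le t}\|\nabla\Phi_{s,t}\|_\infty$ therefore satisfies $D\le2\beta G+D/2$, so $D\le4\beta G$. The operator $\Psi_{s,t}(\theta)=\nabla\Phi_{s,t}(\theta)\nabla\Phi(\theta)^*$ on $\mathbb H$ thus has $|\Psi_{s,t}|\le4\beta G^2$.

\emph{Step 2: the linearized feedback.} Define
\[
(\cT x)_t=-\beta\int_0^t\Big(\int\Psi_{s,t}\,\dd m_s\Big)H_sx_s\,\dd s .
\]
We claim that there is a moderate $A\ge1$ with
\begin{equation}\label{eq:resolvent}
\|x\|_{[\tau]}\le A\,\|x-\cT x\|_{[\tau]}\qquad\text{for all square-integrable }x\text{ and all }\tau\le T .
\end{equation}
By density, assume that $x$ is smooth. Put $h_s=\beta\langle H_sx_s,\Phi\rangle_{\mathbb H}$. Let $v$ be the derivative at $\lambda=0$ of the log-density of the diffusion with prescribed potential $V_s+\lambda h_s$. Then $v_0=0$ and $\partial_t(vm)=\cL_t^*(vm)+\nabla\cdot(m\nabla h)$. Testing against $\Phi_{s,t}$ gives $f_{v_tm_t}=(\cT x)_t$. So $v$ is a response with forcing
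\[
e_s=h_s-\beta\cC_sv_s=\beta\langle H_s(x-\cT x)_s,\Phi\rangle_{\mathbb H}.
\]
Theorem~\ref{thm:response} gives $|(\cT x)_t|^2\le Q_t(v_t)\le e^{C\Lambda}\|x-\cT x\|_{[t]}^2$. The triangle inequality now proves \eqref{eq:resolvent}.

\emph{Step 3: the equation for the error.} We have $V[m^N_s,\nu]-V_s=\beta\langle k_s,\Phi\rangle_{\mathbb H}$, where $k_s=\nabla\ell(f^N_s,\cdot)-\nabla\ell(f_s,\cdot)$. By Assumption~\ref{ass:main}(ii),
\[
|k_s(z)|\le|x^N_s(z)|,\qquad|k_s(z)-H_s(z)x^N_s(z)|\le|x_s^N(z)|^2 .
\]
It\^o's formula for $s\mapsto\Phi_{s,t}(\theta^i_s)$ gives
\begin{align*}
x^N_t&=\mathcal M_t-\beta\int_0^t\Big(\int\Psi_{s,t}\,\dd m^N_s\Big)k_s\,\dd s,\\
\mathcal M_t&=\int\Phi_{0,t}\,\dd(m_0^N-\gamma)+\frac{\sqrt2}N\sum_i\int_0^t\nabla\Phi_{s,t}(\theta^i_s)\,\dd B^i_s .
\end{align*}
By Step 1, $N\,\E\|\mathcal M\|_{[T]}^2$ is moderate. Set
\[
\Xi_\tau^2=\int_0^\tau\!\!\int_0^t\Big|\int\Psi_{s,t}\,\dd(m^N_s-m_s)\Big|^2\dd s\,\dd t .
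\]
In the equation for $x^N$, first replace $m_s^N$ by $m_s$, and then replace $k_s$ by $H_sx^N_s$. For the second replacement use $|\nabla\Phi^*y|\le G\int|y(z)|\,\nu(\dd z)$. This gives, for $\tau\le T$,
\begin{equation}\label{eq:remainder}
\|x^N-\cT x^N\|_{[\tau]}\le\|\mathcal M\|_{[T]}+\beta\,\Xi_\tau\|x^N\|_{[\tau]}+4\beta^2G^2\sqrt T\,\|x^N\|_{[\tau]}^2 .
\end{equation}

\emph{Step 4: stopping.} Put $D_0=4\beta G^2T$ and
\[
\eta=\frac1{4A\beta},\qquad
\delta=\min\Big\{\frac1{16A\beta^2G^2\sqrt T},\ \frac{\sqrt{c_0}\,\eta}{\beta GD_0}\Big\},\qquad
\tau=T\wedge\inf\{t:\|x^N\|_{[t]}\ge\delta\}.
\]
Both $1/\eta$ and $1/\delta$ are moderate. By \eqref{eq:resolvent} and \eqref{eq:remainder},
\begin{equation}\label{eq:good}
\|x^N\|_{[\tau]}\le2A\|\mathcal M\|_{[T]}\qquad\text{on the event }\{\Xi_\tau\le\eta\}.
\end{equation}
Let $\mathbb P$ be the path law of \eqref{eq:particles} on $[0,T]$, and $\mathbb Q$ that of $N$ independent copies of \eqref{eq:MF}. Their drifts differ by a vector of squared norm at most $N\beta^2G^2|x^N_t|^2$. The event $\{\Xi_\tau>\eta\}$ is determined at time $\tau$, and $\Xi_\tau\le\Xi_T$. Under $\mathbb Q$, \eqref{eq:conc} applies to $\Xi_T$ with $D=D_0$. Cauchy--Schwarz and Girsanov give
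\[
\mathbb P(\Xi_\tau>\eta)^2\le e^{N\beta^2G^2\delta^2/2}\,\mathbb Q(\Xi_T>\eta)\le2e^{-c_0N\eta^2/(2D_0^2)} .
\]
So $N\,\mathbb P(\Xi_\tau>\eta)$ is moderate. By \eqref{eq:good} and Markov's inequality, so is $N\,\mathbb P(\tau<T,\ \Xi_\tau\le\eta)$. On these two events we use $\|x^N\|^2_{[T]}\le4T$. Outside them, \eqref{eq:good} holds with $\tau=T$. It follows that $N\,\E\|x^N\|_{[T]}^2$ is moderate, and hence so is
\[
\KL(\mathbb P\|\mathbb Q)\le\tfrac14N\beta^2G^2\,\E\|x^N\|_{[T]}^2 .
\]
For any $z\in\cZ$ and $t\le T$, the Donsker--Varadhan inequality and \eqref{eq:conc} give
\[
c_0N\,\E|f^N_t(z)-f_t(z)|^2\le\KL(\mathbb P\|\mathbb Q)+\log2 .
\]
Taking $T=1+t$ proves the first claim.

\emph{Step 5: stability.} Train on $\nu_\lambda=\nu+\lambda(\nu'-\nu)$. The drift of \eqref{eq:particles} is affine in $\lambda$ with bounded slope. Differentiating the Girsanov density gives
\[
\frac{\dd}{\dd\lambda}\E_\lambda\,\ell(f^N_t(z),z)=\mathrm{Cov}_\lambda\big(\ell(f^N_t(z),z),\,\mathcal S\big),\qquad
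\mathcal S=-\frac1{\sqrt2}\sum_i\int_0^t\nabla V[m^N_s,\nu'-\nu](\theta^i_s)\cdot\dd B^i_s .
\]
We have $\E_\lambda\mathcal S^2\le2Nt\beta^2G^2/n^2$. By the first claim, applied to $\nu_\lambda$, the variance of the loss is at most a moderate quantity divided by $N$. The factors of $N$ cancel in the Cauchy--Schwarz inequality. Integrating over $\lambda\in[0,1]$ completes the proof.
\end{proof}

\subsection{Lower bound}

We start with a single barrier. For small $\varepsilon>0$, fix a smooth $3$-periodic function $p:\R\to[\varepsilon,1]$ with $p=1$ on $[0,1]$, $p=\varepsilon$ on $[1+\varepsilon,3-\varepsilon]$, and $|p'|\le2/\varepsilon$.

\begin{lemma}\label{lem:cell}
There is an absolute constant $j\in(0,1]$ such that the following holds for all sufficiently small $\varepsilon$. There are $\mu\in[1,4]$ and smooth real functions $g,\tilde g$, which change sign under translation by $3$, such that
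\begin{enumerate}[(i)]
\item $g''+jg'+\mu p^2g=0$;
\item $|g|,|g'|,|g''|,|\tilde g|,|\tilde g'|\le C$, and $\tilde g=g$ outside $[\frac32,\frac52]+3\mathbb Z$;
\item $\int_0^3(g'^2+p^2g^2)\ge c$ and $-\int_0^3(g'\tilde g'+p^2g\tilde g)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf T$ be the matrix taking $(g,g')(0)$ to $(g,g')(3)$ for the equation in (i). As $(j,\varepsilon)\to0$, we have $p^2\to\mathbf 1_{[0,1]}$ in $L^1[0,3]$. So solutions converge in $C^1[0,3]$ to those of $g''+\mu\mathbf 1_{[0,1]}g=0$, uniformly over $\mu\in[1,4]$ and unit initial data. For the limiting equation, with $k=\sqrt\mu$,
\[
\mathsf T=\begin{pmatrix}1&2\\0&1\end{pmatrix}\begin{pmatrix}\cos k&k^{-1}\sin k\\-k\sin k&\cos k\end{pmatrix},
\qquad\det(\mathsf T+\mathrm{id})=2+2\cos k-2k\sin k .
\]
This determinant is positive at $k=1$ and negative at $k=2$. Hence, for small $(j,\varepsilon)$, the matrix $\mathsf T$ has eigenvalue $-1$ for some $\mu\in[1,4]$. Let $g$ start from a unit eigenvector. Then $g(\cdot+3)=-g$, and $g,g',g''$ are bounded by an absolute constant.

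We claim that $|g'|\ge c$ on $[1,3]$ for all small $(j,\varepsilon)$. Otherwise a subsequence converges to a nonzero solution of the limiting equation whose derivative, constant on $[1,3]$, vanishes there. That solution has $g'(0)=g'(1)=0$ and $g''=-\mu g$ on $[0,1]$. This is impossible because $0<\mu<\pi^2$.

Fix such a small $j>0$. Let $\zeta\ge0$ be a fixed smooth $3$-periodic function, supported in $[\frac32,\frac52]+3\mathbb Z$, with $\int_0^3\zeta=1$. Set $\tilde g=g-K\zeta g'$. We have $p=\varepsilon$ on the support of $\zeta$, so integration by parts and (i) give
\[
-\int_0^3(g'\tilde g'+p^2g\tilde g)=-\int_0^3(g'^2+p^2g^2)+Kj\int_0^3\zeta g'^2+K(\mu+1)\varepsilon^2\int_0^3\zeta gg' .
\]
This is at least $1$ if $K$ is a large absolute constant and $\varepsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\varepsilon=\beta^{-64}$ and $\omega=\sqrt{c_1\beta}$, where the small absolute constant $c_1$ is chosen in Step 2. Throughout, $\beta$ is sufficiently large.

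\emph{Step 1: a periodic diffusion.} Let $\xi(x)$ be the inverse of the map $\xi\mapsto\int_0^\xi p$. One period in $\xi$ corresponds to a length $L\in[1,1+4\varepsilon]$ in $x$. Define $W(x)=-\log p(\xi(x))-j\xi(x)$. Since $\partial_x=p^{-1}\partial_\xi$,
\begin{equation}\label{eq:A}
\mathcal A:=\partial_x^2-W'(x)\partial_x=p^{-2}\big(\partial_\xi^2+j\partial_\xi\big).
\end{equation}
Thus $g(\xi(x))$ is an eigenfunction of $\mathcal A$ with eigenvalue $-\mu$. On the circle $\R/L\mathbb Z$, the operator $\mathcal A$ has the invariant law $\pi=Z^{-1}p\,\dd x=Z^{-1}p^2\dd\xi$, where $1\le Z\le L$.

Let $\bar\theta$ be the diffusion in $\R^2$ with drift $-\nabla[W(\omega\theta_1)]$, noise $\sqrt2\,\dd B$ and initial law $\gamma$. Denote its law at time $t$ by $\bar m_t$. Its coordinates are independent, and $X_\tau=\omega\bar\theta_1(\tau/\omega^2)$ has generator $\mathcal A$. We need two facts about this process.

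First, there is an absolute constant $a$, independent of $c_1$, such that the box $\mathcal B=[-a\omega,a\omega]^2$ satisfies
\begin{equation}\label{eq:exit}
\mathbb P(\bar\theta\text{ leaves }\mathcal B\text{ by time }1)\le Ce^{-c\omega^2}.
\end{equation}
For the second coordinate this is a Gaussian tail bound. For the first, we may assume that $|\bar\theta_1(0)|\le\omega$. To leave, $X$ must cross at least $(a-5)\omega^2/2$ of the intervals $[0,1]+L\mathbb Z$ by time $\omega^2$. On these intervals $\mathcal A=\partial_x^2+j\partial_x$. By the strong Markov property, the successive times needed to go from a midpoint to an endpoint are independent copies of a fixed positive variable $T_0$. The probability is thus at most $e^{\omega^2}(\E e^{-T_0})^{(a-5)\omega^2/2}$, which proves \eqref{eq:exit} for large $a$.

Second, let $\varrho_\tau^2$ be the density of $X_\tau$ modulo $L$ with respect to $\pi$, where $\varrho_\tau\ge0$. By Poisson summation, $X_0$ modulo $L$ has Lebesgue density $L^{-1}(1+\mathcal O(e^{-c\omega^2}))$. The set $\{p<1\}$ has $x$-length at most $4\varepsilon$ per period. So the initial relative entropy with respect to $\pi$ is at most $C\varepsilon\log(1/\varepsilon)\le\sqrt\varepsilon$. It decreases at rate
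\[
4\int(\partial_x\varrho_\tau)^2\dd\pi=\frac4Z\int_0^3(\partial_\xi\varrho_\tau)^2\dd\xi\ge c\,\|\varrho_\tau-1\|_\infty^2 ,
\]
where we used that $\varrho_\tau$ takes the value $1$ somewhere. By Pinsker's inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:ergodic}
\sup_\tau\TV(\varrho^2_\tau\pi,\pi)\le\varepsilon^{1/4},\qquad
\int_0^{\omega^2}\|\varrho_\tau^2-1\|_\infty\,\dd\tau\le C\omega\,\varepsilon^{1/4}.
\end{equation}

\emph{Step 2: the model.} Let $\chi$ be a smooth cutoff, even in $\theta_2$, equal to $1$ on $\mathcal B$ and to $0$ outside $2\mathcal B$, with first and second derivatives bounded by $C$. Define
\begin{gather*}
U=\chi\cdot\big(W(\omega\theta_1)-|\theta|^2/2\big),\\
\sg=\chi\cdot g(\xi(\omega\theta_1))\sin(\omega\theta_2),\qquad
\tsg=\chi\cdot\tilde g(\xi(\omega\theta_1))\sin(\omega\theta_2).
\end{gather*}
We have $|U|\le Ca^2\omega^2+\log(1/\varepsilon)$, so we can fix $c_1$ with $|U|\le\beta/4$. Fix an absolute $\kappa\in(0,1]$ with $\kappa|\sg|\le\frac12$ and $\kappa|\tsg|\le\frac12$. For $z\in\{-1,1\}$, set
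\[
\phi(\theta,z)=\big(2U/\beta,\ \kappa\tsg,\ \kappa\sg\big)(\theta),\qquad
\ell(u,z)=\tfrac12\big(u_1+\tfrac12u_2^2-zu_3\big).
\]
This model is regular and satisfies Assumption~\ref{ass:main} with $G\le\beta^C$. In particular, $\Lambda\le2\beta^2$.

A data measure is determined by its mean $\lambda\in[-1,1]$. Put $F_t(\lambda)=\int\sg\,\dd m_t^\lambda$ and $\tilde F_t(\lambda)=\int\tsg\,\dd m_t^\lambda$. Then
\begin{equation}\label{eq:V}
V_t=U+\frac{\beta\kappa}2\big(\kappa\tilde F_t(\lambda)\,\tsg-\lambda\,\sg\big).
\end{equation}
The reflection $\theta_2\mapsto-\theta_2$ and uniqueness show that $F_t$ and $\tilde F_t$ are odd in $\lambda$.

\emph{Step 3: comparison with the periodic diffusion.} Let $\delta=\beta^{-C_2}$, with $C_2$ to be chosen. Call $(\lambda,t)$ \emph{admissible} if $t\le1$, $|\lambda|\le\delta$, and $|\tilde F_s(\lambda)|\le\delta$ for all $s\le t$. For such a pair and $s\le t$, we have $|\nabla(V_s-U)|\le\beta G\delta$. The diffusion with $V=U$ coincides with $\bar\theta$ until it leaves $\mathcal B$. So Girsanov, Pinsker and \eqref{eq:exit} give
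\begin{equation}\label{eq:compare}
\TV(m^\lambda_s,\bar m_s)+\bar m_s(\mathcal B^c)\le\beta G\delta+Ce^{-c\beta}.
\end{equation}
Define
\[
\Gamma_0=\frac1{2Z}\int_0^3(g'^2+p^2g^2),\qquad
\Gamma=-\frac1{2Z}\int_0^3(g'\tilde g'+p^2g\tilde g).
\]
By Lemma~\ref{lem:cell}, both lie in $[c,C]$. We claim that, for a large absolute $C_2$, admissible $(\lambda,t)$ and $s\le t$,
\begin{gather}
\|\cL_s\sg+\omega^2(\mu+1)\sg\|_s\le\varepsilon,\qquad\|\tsg-\sg\|_s\le C\beta^{-8},\label{eq:est1}\\
\int_0^t\Big(\big|\|\nabla\sg\|_s^2-\omega^2\Gamma_0\big|+\big|\langle\nabla\sg,\nabla\tsg\rangle_s+\omega^2\Gamma\big|\Big)\dd s\le\beta^{-15}.\label{eq:est2}
\end{gather}
The functions $\nabla\sg$, $\nabla\tsg$ and $\cL_s\sg$ are bounded by a power of $\beta$ that does not depend on $C_2$. So are the two gradients without the cutoff. By \eqref{eq:compare}, for large $C_2$ we may restrict the integrals to $\mathcal B$, replace $m_s^\lambda$ by $\bar m_s$, or remove the cutoff from the gradient terms, at a cost of at most $\varepsilon^3$ each time.

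On $\mathcal B$, \eqref{eq:A} gives $\cL_s\sg+\omega^2(\mu+1)\sg=-\nabla(V_s-U)\cdot\nabla\sg$, which is $\mathcal O(\beta G^2\delta)$. This proves the first part of \eqref{eq:est1}. The set where $\tilde g\ne g$ has $\pi$-measure at most $\varepsilon^2$. By \eqref{eq:ergodic} and \eqref{eq:compare}, the set where $\tsg\neq\sg$ has $m_s^\lambda$-measure at most $C\varepsilon^{1/4}$. This proves the second part.

For \eqref{eq:est2}, without the cutoff we have
\[
\nabla\sg\cdot\nabla\tsg=\omega^2\big(p^{-2}g'\tilde g'\sin^2(\omega\theta_2)+g\tilde g\cos^2(\omega\theta_2)\big).
\]
Under $\bar m_s$, the two trigonometric factors have mean $\frac12+\mathcal O(e^{-2\omega^2})$. Their coefficients $p^{-2}g'\tilde g'$ and $g\tilde g$ are $L$-periodic in $x$ and bounded by $C$ in $L^1(\pi)$, and their $\pi$-means add up to $-2\Gamma$. After the substitution $\tau=\omega^2s$, \eqref{eq:ergodic} bounds the integrated error by $C\omega\varepsilon^{1/4}\le C\beta^{-31/2}$. The same argument applies to $|\nabla\sg|^2$.

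\emph{Step 4: growth of the response.} Fix an admissible $(\lambda,t)$. Let
\[
v_s=\partial_\lambda\log m_s^\lambda,\qquad M_s=\partial_\lambda F_s=\langle\sg,v_s\rangle_s,\qquad\tilde M_s=\partial_\lambda\tilde F_s=\langle\tsg,v_s\rangle_s .
\]
A star denotes the supremum of the absolute value over $[0,t]$. The forcing is $e=-\beta\kappa\sg/2$, and $Q^\circ=\beta\kappa^2\tilde M^2/2$. Integrating \eqref{eq:energy}, with Proposition~\ref{prop:length} and \eqref{eq:est2}, gives
\[
Q^*\le C\beta^3(\tilde M^*)^2+C\beta^{5/2}\tilde M^*\sqrt{Q^*}+C\beta^3 .
\]
Thus $\sqrt{Q^*}\le C\beta^{5/2}(1+\tilde M^*)$. By \eqref{eq:est1}, $|\tilde M_s-M_s|\le C\beta^{-8}\sqrt{Q^*}$. Combining the two bounds,
\begin{equation}\label{eq:apriori}
\|v_s\|_s\le C\beta^{5/2}(1+M^*),\qquad|\tilde M_s-M_s|\le C\beta^{-11/2}(1+M^*).
\end{equation}
Testing \eqref{eq:response} against $\sg$ and using \eqref{eq:V}, we get
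\[
\frac{\dd M_s}{\dd s}=\langle\cL_s\sg,v_s\rangle_s-\frac{\beta\kappa^2}2\tilde M_s\langle\nabla\sg,\nabla\tsg\rangle_s+\frac{\beta\kappa}2\|\nabla\sg\|_s^2 .
\]
Put $r=\omega^2(\beta\kappa^2\Gamma/2-\mu-1)$ and $r_0=\omega^2\beta\kappa\Gamma_0/2$. Both lie in $[c\beta^2,C\beta^2]$. By \eqref{eq:est1}, \eqref{eq:est2} and \eqref{eq:apriori},
\begin{equation}\label{eq:ODE}
\Big|M_t-\int_0^t(rM_s+r_0)\,\dd s\Big|\le C\beta^{-7/2}(1+M^*)\le\beta^{-3}(1+M^*).
\end{equation}
The same inequality holds with $t$ replaced by any earlier time, since that pair is also admissible. Let
\[
\bar M_s=\frac{r_0}r(e^{rs}-1),\qquad E_t=\sup_{s\le t}|M_s-\bar M_s|,\qquad r'=\frac r{1-\beta^{-3}} .
\]
Then \eqref{eq:ODE} gives $E_t\le r'\int_0^tE_s\,\dd s+C\beta^{-3}e^{r't}$. By Gr\"onwall's inequality and $r'-r\le C/\beta$,
\[
E_t\le C\beta^{-3}(1+r't)e^{r't}\le C\beta^{-1}e^{rt}.
\]
So there are absolute constants $C_3\ge1$ and $c_3>0$ such that every admissible pair satisfies
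\begin{equation}\label{eq:growth}
\tilde M^*\le C_3e^{rt},\qquad\text{and}\qquad M_t\ge c_3e^{rt}\ \text{ if }rt\ge1 .
\end{equation}

Set $\lambda_t=\delta e^{-rt}/(2C_3)$. We claim that $(\lambda,t)$ is admissible whenever $t\le1$ and $|\lambda|\le\lambda_t$. This holds at $\lambda=0$. Suppose it holds on $[-\lambda',\lambda']$, where $\lambda'\le\lambda_t$. Integrating \eqref{eq:growth} in $\lambda$ gives $\sup_{s\le t}|\tilde F_s(\pm\lambda')|\le\delta/2$, so by continuity it holds on a larger interval. Admissibility is a closed condition, so the claim follows. We have shown that
\begin{equation}\label{eq:slope}
\partial_\lambda F_t(\lambda)\ge c_3e^{rt}\qquad\text{for }1/r\le t\le1\text{ and }|\lambda|\le\lambda_t .
\end{equation}

\emph{Step 5: stability.} Choose $t$ with $e^{rt}=\min\{e^r,\delta n/(4C_3)\}$. Then $\lambda_t\ge2/n$, and $rt\ge1$ because $n\ge\beta^C$. There are neighbours whose means lie in $[-2/n,2/n]$ and differ by $2/n$. By \eqref{eq:slope}, their values of $F_t$ differ by at least $2c_3e^{rt}/n$. Since $\ell(f_t,-1)-\ell(f_t,1)=\kappa F_t$, we get $\stab_t^\infty\ge\kappa c_3e^{rt}/n$. This is the first claim.

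\emph{Step 6: generalization.} With $\bar Z$ the sample mean, $\gen^\infty_t=\frac\kappa2\,\E[\bar ZF_t(\bar Z)]$. Now choose $t$ with $e^{rt}=\min\{e^r,\delta\sqrt n/(2C_3\beta)\}$, so that $\lambda_t\ge\beta/\sqrt n$ and $rt\ge1$. If $|\lambda|\le\lambda_t$, then \eqref{eq:slope} gives $\lambda F_t(\lambda)\ge c_3e^{rt}\lambda^2$. Otherwise, since $|F_t|\le C$,
\[
\lambda F_t(\lambda)\ge-C\lambda^2/\lambda_t\ge-C\delta^{-1}e^{rt}\lambda^2 .
\]
By Cauchy--Schwarz and Hoeffding's inequality, $\E[\bar Z^2\mathbf 1\{|\bar Z|>\lambda_t\}]\le Ce^{-\beta^2/4}/n$. As $\E\bar Z^2=1/n$,
\[
\gen^\infty_t\ge\frac{\kappa e^{rt}}{2n}\big(c_3-C\delta^{-1}e^{-\beta^2/4}\big)\ge\frac{c\,e^{rt}}n .
\]
This is the second claim.
\end{proof}

\section{Proofs from Section~\ref{sec:app}}\label{app:NN}

\begin{proof}[Proof of Proposition~\ref{prop:NN}]
On $[-1,1]$, each of the three losses has $|\ell'|\le1$ and $0\le\ell''\le1$. Their third derivatives satisfy $\ell'''=0$, $|\ell'''|\le\ell''$ and $|\ell'''|\le2\ell''$, respectively. The neuron map satisfies $|\phi|\le1$ and $|\nabla\phi|^2\le1+B^2$.

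The change of variables $\tilde\theta=\sqrt{\rho\beta}\,\theta$, $\tilde t=\rho t$ turns \eqref{eq:wd} into \eqref{eq:particles}, with initial law $\gamma$ and neuron map $\phi(\tilde\theta/\sqrt{\rho\beta},z)$. Assumption~\ref{ass:main} then holds with $G=\sqrt{(1+B^2)/\rho}$. Apply Theorems~\ref{thm:infinite} and~\ref{thm:finite}.
\end{proof}

\end{document}
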